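# Distinct Vectors: The Trivial Problem Kernel Is Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distinct Vectors problem asks for $k$ dimensions that tell apart all points of a dataset over an alphabet of size $\sigma$. Rejecting datasets with more than $\sigma^k$ points and removing duplicate dimensions gives a problem kernel of size $\sigma^{(1+o(1))\sigma^k}$. Froese [Fro12] asked whether this kernel can be improved.

We show that, for every fixed $\sigma\ge2$, not even the constant in the exponent can be lowered. Unless W[1] $\subseteq$ para-coNP, there is no polynomial-time compression to $O(\sigma^{(1-\varepsilon)\sigma^k})$ bits for any $\varepsilon>0$. In particular, Test Cover on $n$ items has no kernel of size $O((2-\varepsilon)^n)$. For data reduction that works by deleting dimensions, the assumption FPT $\ne$ W[1] suffices. Such data reduction also obeys an unconditional zero–one law: if the constant can be lowered at all, then it can be made arbitrarily small.

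We also determine the optimal kernel degree when all pairwise Hamming distances are at most a constant $f\ge4$. Unless NP = coNP, it is $\lfloor f/2\rfloor$ for fixed alphabets and $2\lceil f/2\rceil-2$ for unbounded ones.

## 1 Introduction

Picture a mycologist preparing a pocket guide to mushrooms. Her records describe each species by a vast number of traits, such as the shape of the cap, the color of the spores, and the reaction to every chemical on her shelf. The guide has room for only a few traits, and these must identify every species. Trying all combinations is hopeless, so she first wants to cross out traits that she can certainly do without. One rule is obvious: if two traits divide the species in the same way, then one of them may go. This still leaves an enormous table, and she wonders whether a cleverer rule would leave a much smaller one.

Her task is an instance of combinatorial feature selection, and her question asks for a small problem kernel. We show that, in the worst case, she already knows essentially the best rule.

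### 1.1 Distinct Vectors and Its Problem Kernels

The following problem belongs to the framework of Charikar et al. [CGK+00].

> **Distinct Vectors**
> **Input:** A dataset $S$ of $n$ points in $\Sigma^d$ and $k\in\mathbb N$.
> **Question:** Is there a set $K$ of at most $k$ dimensions such that any two points of $S$ differ in a dimension from $K$?

Let $\sigma=|\Sigma|$. The case $\sigma=2$ is also called Test Cover, with points as items and dimensions as tests.

A yes-instance has $n\le\sigma^k$, so at most $\sigma^{\sigma^k}$ of its dimensions are different. This gives the problem kernel of Froese [Fro12, Proposition 4.6]. He singled out its improvement as the most interesting open question about Distinct Vectors, and he raised it for constant alphabets as well. He also gave a kernel with $O(k^f)$ points for datasets whose pairwise Hamming distances are at most a constant $f$ [Fro12, Theorem 4.7].

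There is a good reason to expect a much smaller kernel. Removing duplicates from a Hitting Set instance with $n$ sets likewise leaves at most $2^n$ elements, and this bound is far from optimal. Dynamic programming solves Hitting Set in $2^n$ times polynomial time. This is polynomial as soon as there are $2^{\varepsilon n}$ elements, so Hitting Set has a kernel with $2^{\varepsilon n}$ elements for every $\varepsilon>0$. Distinct Vectors turns out to behave in the opposite way.

### 1.2 Overview and Results

Table 1.1 lists the results. A *selection kernel* is one that is obtained by deleting dimensions.

**Table 1.1:** Overview of the results (new results are marked by ▶).

| Setting† | Result | Reference |
|---|---|---|
| fixed $\sigma\ge2$ | ▷ selection kernel with $\sigma^{\sigma^k}$ dimensions | [Fro12] |
| | ▶ no compression to $O(\sigma^{(1-\varepsilon)\sigma^k})$ bits unless W[1] $\subseteq$ para-coNP | Theorem 3.5 |
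| | ▶ no selection kernel with $O(\sigma^{(1-\varepsilon)\sigma^k})$ dimensions unless FPT = W[1] | Theorem 3.6 |
| | ▶ zero–one law for selection kernels | Theorem 3.6 |
| fixed $\sigma\ge2$, fixed $f\ge4$ | ▶ kernel degree $\lfloor f/2\rfloor$, optimal unless NP = coNP | Theorems 4.3, 4.4 |
| unbounded $\sigma$, fixed $f\ge3$ | ▶ kernel degree $2\lceil f/2\rceil-2$, optimal unless NP = coNP | Theorems 4.3, 4.4 |

† $\sigma$: alphabet size, $k$: solution size, $f$: bound on the pairwise Hamming distance, $\varepsilon$: any positive constant

Section 2 introduces our source problem and a pruning lemma. Section 3 contains the main result. Its proof packs $\sigma^{(1-\varepsilon)n}$ subproblems of a W[1]-hard problem into a dataset with only $n=\sigma^k$ points. A dimension has just $n$ entries, so nearly all of them are needed to name the subproblem to which it belongs. The difficulty is to force an unbounded number of selected dimensions to carry the same name when almost no points are left for gadgets. We achieve this with a partition of $\Sigma^k$ that is determined by its coordinate-wise statistics. Section 4 treats bounded Hamming distance.

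### 1.3 Related Work

Gutin et al. [GMY13] and Froese et al. [FBNS16] excluded polynomial kernels unless NP $\subseteq$ coNP/poly. The latter authors also saved a factor of $\sigma!$ in the upper bound and pointed out the remaining gap.

Under the Exponential Time Hypothesis (ETH), Pilipczuk and Sorge [PS20] excluded running time $2^{O(2^{\gamma k})}(nd)^{O(1)}$ for $\sigma=2$ and $\gamma<1/2$. Under the same hypothesis, Chakraborty et al. [CFMT24] excluded kernels of size $2^{2^{o(k)}}$ that do not increase $k$. Refutations of ETH were reported in 2026; see Molter [Mol26]. Molter showed that FPT $\ne$ W[1] already excludes time $2^{o(2^k)}(nd)^{O(1)}$, with an effective little-$o$. Via brute force, this rules out kernels with $2^{o(2^k/k)}$ dimensions that do not increase $k$. Our bound has the exact exponent, holds for every alphabet size, and places no restriction on the output of the compression. It does not use ETH.

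Kernel lower bounds by composition go back to Bodlaender et al. [BDFH09] and Fortnow and Santhanam [FS11]. Dell and van Melkebeek [DvM14] and Dell and Marx [DM12] obtained exact polynomial degrees, and Section 4.2 follows their approach. Fomin and Golovach [FG26] removed the non-uniformity from such bounds by pruning a search tree with collisions of the compression. Lemma 2.1(b) is their argument, applied to our source problem. Lemma 3.1 is in the spirit of the sets of uniqueness from discrete tomography [FLRS91].

## 2 Preliminaries

**Notation.** We write $[h]=\{1,\dots,h\}$ and $\Sigma=\{0,\dots,\sigma-1\}$, and we assume $k\ge1$. We allow repeated points in a dataset. Such a dataset is an easily recognized no-instance, so this does not affect the existence of kernels. See Flum and Grohe [FG06] for background on parameterized complexity.

### 2.1 Parameterized Complexity

**Compressions and Selection Kernels.** A *compression* is a deterministic polynomial-time algorithm that maps instances to bit strings and never maps a yes-instance and a no-instance to the same string. Every kernelization is a compression.

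A *selection kernel with $s(k)$ dimensions* is a deterministic polynomial-time algorithm that marks at most $s(k)$ dimensions of $(S,k)$. If there is a solution, then there must be one consisting of marked dimensions.

**Refutations.** A problem can be *refuted* in time $T$ if a nondeterministic algorithm with running time $T$ accepts exactly its no-instances. The class para-coNP consists of the parameterized problems that can be refuted in fixed-parameter time.

Thus W[1] $\not\subseteq$ para-coNP says that the absence of a $\kappa$-clique in an $N$-vertex graph has no proofs checkable in time $F(\kappa)N^{O(1)}$ with $F$ computable. This is the parameterized counterpart of NP $\ne$ coNP, and it implies both NP $\ne$ coNP and FPT $\neq$ W[1]. The analogous statement for W[2] underlies parameterized proof complexity [DMS11].

### 2.2 Joins

Our source problem asks whether a join of database tables is non-empty.

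> **Join**
> **Input:** Variables with values in $\Sigma$, and $h$ tables. Table $j$ consists of a set $X_j$ of variables, called its scope, and a set $R_j\subseteq\Sigma^{X_j}$ of rows.
> **Question:** Are there rows $x_1\in R_1,\dots,x_h\in R_h$ that pairwise agree on their common variables?

Let $m$ be the maximum size of a scope. We may assume $h\ge2$ by duplicating a table.

Clique is a special case. Use $\lceil\log_\sigma N\rceil$ variables to name each of the $\kappa$ vertices. For each pair of these vertices, use one table that lists all edges in both orientations. Then $h=\binom\kappa2$ and $m=O(\log N)$. Hence Join is NP-hard. Moreover:

- if Join can be solved in time $2^{O(m)+2^{O(h)}}$, then FPT = W[1];
- if Join can be refuted in time $2^{O(m)+2^{O(h)}}$, then W[1] $\subseteq$ para-coNP.

**Lists of Prefixes.** Fix a Join instance $J$. A *prefix* is a sequence in $R_1\times\dots\times R_i$ with $0\le i\le h$. It is *good* if it extends to a solution.

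Let $I$ be an index set of size $t$. A *list* $L$ is a partial map from $I$ to prefixes. It is *full* if it is defined on all of $I$, and *good* if it contains a good prefix.

A pair $(\iota,x)\in I\times R_j$ is *allowed for $j$* if $L(\iota)$ is defined and either has fewer than $j$ entries or has $x$ as its $j$-th entry. Thus $L(\iota)$ is a good prefix if and only if $J$ has a solution $(x_1,\dots,x_h)$ such that every $(\iota,x_j)$ is allowed for $j$.

**Lemma 2.1.** *Suppose that, for each instance $J$, an index set $I$ of size $t$ can be computed in time $T$, where $t$ and $T$ may depend on $J$.*

*(a) Suppose that, for each full list $L$, one can compute in time $T$ a set $I'\subsetneq I$ such that $L$ restricted to $I'$ is good whenever $L$ is good. Then Join can be solved in time polynomial in $|J|+t+T$.*

*(b) Suppose that, for each list, one can compute in time $T$ a string of fewer than $t$ bits, such that two lists with the same string are both good or both not good. Then Join can be refuted in time polynomial in $|J|+t+T$.*

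*Proof.* We maintain a set $P$ of prefixes that contains a good prefix if and only if $J$ is a yes-instance. Initially, $P$ consists of the empty prefix. In round $j=1,\dots,h$, we replace each prefix by its $|R_j|$ extensions. Then, as long as $|P|\ge t$, we arrange $t$ members of $P$ in a full list $L$ and discard one of them as follows.

In case (a), we discard a member whose index lies outside $I'$.

In case (b), the list $L$ has $2^t$ restrictions, but there are only $2^t-1$ strings. We guess two different subsets $I_1,I_2\subseteq I$ and verify that their restrictions have the same string. Without loss of generality, there is an index $\iota\in I_1\setminus I_2$. We discard $L(\iota)$. If it was good, then a good prefix with index in $I_2$ remains.

Each round discards at most $t|R_j|$ prefixes. After round $h$, we check whether $P$ contains a solution. In case (b), we accept if all verifications succeeded and $P$ contains no solution. □

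## 3 Distinct Vectors on a Fixed Alphabet

Throughout this section, $\sigma\ge2$ is fixed. We build datasets with one point for each word in $\Sigma^k$. A dimension is then a function $\varphi\colon\Sigma^k\to\Sigma$, and $k$ dimensions form a solution exactly if together they form a permutation of $\Sigma^k$.

Section 3.1 shows how this condition forces different dimensions to store the same information. Section 3.2 uses it to embed Join, and Section 3.3 derives the lower bounds.

### 3.1 A Rigid Partition of the Words

**Constants.** Let $0<\varepsilon<1$. Choose a power $b$ of $\sigma$ with $b\ge28/\varepsilon$, and an integer $\ell$ with $Q:=\sigma^\ell\ge2\sigma b^2$. Put $\delta:=1/(5b+\ell)$. For integers $h,k$ with $2\le h\le\delta k$, let

$$n:=\sigma^k,\qquad a:=hb,\qquad c:=k-a-h\ell\ge4hb,\qquad M:=\sigma^c .$$

Both $\sigma^a$ and $M$ are powers of $\sigma$ that are at least $2^b\ge b^2$, so both are divisible by $b^2$. We also have $M\ge2^{3b}\sigma^{hb}$ and $M\ge c(c+1)/2$. Hence

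$$b\,\sigma^{hb}\le\frac M{2b}\qquad\text{and}\qquad c+1\le\frac M{2b}.\tag{3.1}$$

**Words and Slots.** We cut each word $w\in\Sigma^k$ into

- an *address* $\alpha(w)\in\Sigma^a$,
- numbers $z_1(w),\dots,z_h(w)\in\{0,\dots,Q-1\}$, each written with $\ell$ digits in base $\sigma$, and
- a *tail* in $\Sigma^c$.

Let $\lambda(j)\in[k]$ be the position of the least significant digit of $z_j$. A word is *pinned* if its tail is the zero vector or one of the $c$ unit vectors.

Among the other tails, fix $(1-1/b)M/b$ disjoint sets of size $b$. This is possible by (3.1). A *block* consists of the $b$ words with a given address, given numbers $z_1,\dots,z_h$, and a tail from a given one of these sets.

The lexicographically first word of a block is its *anchor*, and its other words are *slots*. For each choice of the address and the numbers, a fraction $(1-1/b)^2\ge1-2/b$ of the words are slots. If $w$ is a slot with anchor $w^\circ$, then the symbol that a function $\varphi$ *stores* at $w$ is

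$$\varphi[w]:=\bigl(\varphi(w)-\varphi(w^\circ)\bigr)\bmod\sigma .$$

**Cells and Wires.** A *layout* assigns to each address $\alpha$ a partition $\mathcal P_\alpha$ of $[h]$ into *classes* of size at most $b$. Fix a layout. For a word $w$, a class $A\in\mathcal P_{\alpha(w)}$, and $j\in A$, define the integers

$$y_A(w):=w_{\lambda(\min A)},\qquad p_j(w):=z_j(w)-y_A(w).$$

Two words lie in the same *cell* if they have the same address and the same values $p_1,\dots,p_h$. In particular, each block lies within one cell.

The class $A$ is *active* at $w$ if $0\le p_j(w)\le Q-\sigma$ for all $j\in A$. This depends only on the cell of $w$. We need two facts about active classes.

**(F1)** Let $A$ be active at $w$, and let $y\in\Sigma$. Replacing $z_j$ by $p_j(w)+y$ for all $j\in A$ gives a word of the same cell with $y_A=y$. The reason is that $p_{\min A}(w)$ is a multiple of $\sigma$.

**(F2)** For a fixed address, each class $A$ is inactive for at most a fraction $1/b$ of the tuples $(z_1,\dots,z_h)$. Indeed, $A$ is active whenever $\sigma-1\le z_j\le Q-\sigma$ for all $j\in A$, and $2\sigma b/Q\le1/b$.

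A *wire* is a pair $(w,A)$ of a slot $w$ and a class $A\in\mathcal P_{\alpha(w)}$ that is active at $w$.

Suppose that $\pi=(\varphi_1,\dots,\varphi_k)$ maps every word into its own cell. Then $\varphi_{\lambda(j)}(w)\equiv p_j(w)+y_A(\pi(w))\pmod\sigma$ for $j\in A$. So, for every wire $(w,A)$ and every $j\in A$,

$$\varphi_{\lambda(j)}[w]\equiv y_A(\pi(w))-y_A(\pi(w^\circ))\pmod\sigma.\tag{3.2}$$

The right-hand side does not depend on $j$.

Finally, a function $\varphi\colon\Sigma^k\to\Sigma$ is *$i$-balanced* if

1. $\varphi(w)=w_i$ for every pinned word $w$, and
2. on every cell, $\varphi$ takes each value exactly as often as $w\mapsto w_i$ does.

This is a condition on a single dimension. The next lemma shows that it nevertheless ties the dimensions of a solution together.

**Lemma 3.1.** *Let $\varphi_i$ be $i$-balanced for each $i\in[k]$, and let $\pi=(\varphi_1,\dots,\varphi_k)$ be injective. Then $\varphi_{\lambda(j)}[w]=\varphi_{\lambda(j')}[w]$ for every wire $(w,A)$ and all $j,j'\in A$.*

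*Proof.* By (3.2), it suffices to show that $\pi$ maps every word into its own cell. Each address digit is constant on each cell, so $\pi$ preserves addresses. Being injective, $\pi$ therefore permutes the set $W$ of words with any given address.

Fix such a set $W$ and an index $j\in[h]$. On $W$, the function $p_j$ is a linear form $\sum_i\mu_iw_i$ with integer coefficients. For each cell $C\subseteq W$, balancedness gives

$$\sum_{w\in C}p_j(\pi(w))=\sum_i\mu_i\sum_{w\in C}\varphi_i(w)=\sum_i\mu_i\sum_{w\in C}w_i=\sum_{w\in C}p_j(w).$$

We multiply this equation by the constant value of $p_j$ on $C$ and sum over the cells. This yields

$$\sum_{w\in W}p_j(w)\,p_j(\pi(w))=\sum_{w\in W}p_j(w)^2 .$$

Since $\pi$ permutes $W$, the sum $\sum_{w\in W}p_j(\pi(w))^2$ has the same value. Consequently,

$$\sum_{w\in W}\bigl(p_j(\pi(w))-p_j(w)\bigr)^2=0,$$

and $\pi$ preserves $p_j$. □

Conversely, the symbols on the wires can be chosen freely.

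**Lemma 3.2.** *Let a symbol $\xi(w,A)\in\Sigma$ be given for every wire. Then there is a permutation $\pi=(\varphi_1,\dots,\varphi_k)$ of $\Sigma^k$ such that each $\varphi_i$ is $i$-balanced and $\varphi_{\lambda(j)}[w]=\xi(w,A)$ for every wire $(w,A)$ and every $j\in A$.*

*Proof.* Split each cell into *subcells* according to the values $y_A$ of its inactive classes. Each block lies within one subcell, and we define $\pi$ on each subcell separately.

Let $G$ be the product of one copy of $\mathbb Z_\sigma$ for each active class. By (F1), the values $y_A$ of the active classes, together with the tail, identify the subcell with $G\times\Sigma^c$. In particular, the subcell contains $|G|(1-1/b)M/b$ blocks.

For a slot $w$, let $\xi(w):=(\xi(w,A))_A\in G$. For an anchor $w$, let $\xi(w):=0$. The *type* of a block is the sequence of the values $\xi(w)$ of its words, taken in lexicographic order. There are at most $|G|^b\le\sigma^{hb}$ types.

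Group the blocks of each type into batches of $|G|$ blocks, with at most one smaller batch per type. This gives at most $(1-1/b)M/b+\sigma^{hb}$ batches. Within each batch, assign pairwise different shifts $g_B\in G$ to the blocks $B$. We say that a word $w\in B$ *requests* the element $g_B+\xi(w)$ of $G$.

Within a batch, the words that occupy the same place in their blocks request different elements. So each batch requests each element at most $b$ times. By (3.1), the total number of requests for an element is at most

$$(1-1/b)M+b\,\sigma^{hb}\le M-\frac M{2b}\le M-(c+1).$$

The right-hand side is the number of unpinned words of the subcell with a given $G$-component. We can therefore map the words of all blocks injectively to unpinned words with the requested $G$-components. Extend this map to a permutation $\pi$ of the subcell that fixes all pinned words.

The resulting $\pi$ permutes every cell and fixes all pinned words, so each $\varphi_i$ is $i$-balanced. In (3.2) the shift $g_B$ cancels, which leaves $\xi(w,A)$. □

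### 3.2 Embedding Join

We say that a Join instance *fits $k$* if it has $2\le h\le\delta k$ tables and its variables are divided into

- at most $(1-\varepsilon)\sigma^k$ *global* variables, which belong to every scope, and
- *local* variables, of which each scope contains at most $\delta\sigma^k$.

We first route the variables along the wires.

**Lemma 3.3.** *For an instance that fits $k$, one can compute in time polynomial in $n$ a layout and an assignment of at most one variable to each wire, with the following properties.*

1. *If a wire $(w,A)$ carries $v$, then $v\in X_j$ for all $j\in A$.*
2. *For each variable $v$, the following graph on $\{j: v\in X_j\}$ is connected: two tables are adjacent if both belong to the class of a wire carrying $v$.*

*Proof.* Declare $26\sigma^a/b$ addresses to be *spare*. Divide the other addresses, the *main* ones, into $b$ groups of equal size, numbered $0,\dots,b-1$. For an address in group $o$, the classes are the intervals obtained by cutting $[h]$ between $j$ and $j+1$ whenever $j\equiv o\pmod b$.

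At least $(1-26/b)(1-2/b)n\ge(1-\varepsilon)n$ slots have a main address. Give each global variable one of these slots for itself, and put the variable on all wires at that slot.

Fix $j<h$. A slot with a main address has a wire whose class contains both $j$ and $j+1$, except in two cases. Either its address lies in group $j\bmod b$, or the class containing $j$ and $j+1$ is inactive. The first case concerns at most $n/b$ words, and by (F2) so does the second. For each of the at most $2n/b$ affected global variables $v$, record a *demand* $(v,\{j,j+1\})$.

For each local variable $v$, occurring in tables $j_1<\dots<j_r$, record the demands $(v,\{j_i,j_{i+1}\})$ for $i<r$. Now each table occurs in at most $4n/b+2\delta n\le6n/b$ demands. It remains to give each demand $(v,\{j,j'\})$ its own wire with class $\{j,j'\}$.

Let $s:=n/\sigma^a$ be the number of words per address. By (F2), a spare address having $\{j,j'\}$ as a class supplies at least $(1-1/b)(1-2/b)s\ge s/2$ such wires. Let $m_{jj'}$ be the number of demands for $\{j,j'\}$, and form the multigraph on $[h]$ with $\lceil2m_{jj'}/s\rceil$ edges between $j$ and $j'$. Since $\sigma^a\ge hb$, its maximum degree is at most

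$$12\sigma^a/b+h\le13\sigma^a/b.$$

A greedy algorithm therefore finds a proper edge coloring that uses the $26\sigma^a/b$ spare addresses as colors. For a spare address $\alpha$, let $\mathcal P_\alpha$ consist of the edges of color $\alpha$, and of singletons for the remaining tables. This provides enough wires for all demands. □

**Theorem 3.4.** *From a Join instance that fits $k$, one can compute in time $2^{O(\sigma^k)}$ an equivalent Distinct Vectors instance $(S,k)$ over $\Sigma$ with exactly $\sigma^k$ points. Some of its dimensions are labeled with an assignment to the global variables. Every solution of $(S,k)$ contains a dimension whose label extends to a solution of the Join instance.*

*Proof.* Apply Lemma 3.3. A row $x\in R_j$ *matches* a function $\varphi$ if $\varphi[w]=x(v)$ whenever a wire $(w,A)$ with $j\in A$ carries a variable $v$.

The dataset has a point for each word $w\in\Sigma^k$. Its dimensions are all pairs $(i,\varphi)$ such that

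- $\varphi$ is $i$-balanced, and
- if $i=\lambda(j)$ for some $j$, then some row of $R_j$ matches $\varphi$.

The point $w$ has entry $\varphi(w)$ in dimension $(i,\varphi)$. There are $k\sigma^n$ candidate pairs. Each scope has at most $n$ variables, so each table has at most $\sigma^n$ rows. Hence the construction takes time $2^{O(n)}$.

Since $h\ge2$, Property 2 of Lemma 3.3 puts every global variable on a wire whose class contains table 1. So all rows of $R_1$ that match a function $\varphi$ agree on the global variables. Their common assignment is the label of $(\lambda(1),\varphi)$.

Suppose that the Join instance has a solution. Let $\xi(w,A)$ be the value of the variable carried by $(w,A)$, or $0$ if the wire carries none. Lemma 3.2 yields dimensions $(1,\varphi_1),\dots,(k,\varphi_k)$ of $S$ that distinguish all points.

Conversely, let $K$ be a solution of $(S,k)$. The zero word and the $i$-th unit word of $\Sigma^k$ are both pinned. Their points therefore differ only in dimensions of the form $(i,\varphi)$. As $|K|\le k$, it follows that $K=\{(1,\varphi_1),\dots,(k,\varphi_k)\}$, and the map $(\varphi_1,\dots,\varphi_k)$ is injective.

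For each $j$, choose a row $x_j\in R_j$ that matches $\varphi_{\lambda(j)}$. If a wire $(w,A)$ carries $v$, then Lemma 3.1 gives $x_j(v)=x_{j'}(v)$ for all $j,j'\in A$. By Property 2, all chosen rows whose scope contains $v$ agree on $v$. Thus $(x_1,\dots,x_h)$ is a solution, and it extends the label of $(\lambda(1),\varphi_{\lambda(1)})$. □

### 3.3 Lower Bounds and a Zero–One Law

We now use the global variables to store an index into a list of prefixes.

**Theorem 3.5.** *Let $\sigma\ge2$ and $\varepsilon>0$. Unless W[1] $\subseteq$ para-coNP, Distinct Vectors over an alphabet of size $\sigma$ has no compression to $O(\sigma^{(1-\varepsilon)\sigma^k})$ bits. This holds even for instances with exactly $\sigma^k$ points.*

*Proof.* We may assume that $\varepsilon$ is rational and less than $1$. Suppose that there is a compression to $C\sigma^{(1-\varepsilon)\sigma^k}$ bits. Let $\delta$ be the constant of Section 3.1 for $\varepsilon/2$. Fix $k_0$ such that, for all $k\ge k_0$,

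$$\sigma^{\lfloor(1-\varepsilon/2)\sigma^k\rfloor}>C\sigma^{(1-\varepsilon)\sigma^k}.\tag{3.3}$$

Let $J$ be a Join instance with $h$ tables and scopes of size at most $m$. Choose the least $k\ge k_0$ with $h\le\delta k$ and $m\le\delta\sigma^k$. Then

$$\sigma^k=O(m)+2^{O(h)}.\tag{3.4}$$

Put $r:=\lfloor(1-\varepsilon/2)\sigma^k\rfloor$, $I:=\Sigma^r$, and $t:=|I|$.

For a list $L$ with index set $I$, define a Join instance $J_L$ as follows. Its local variables are the variables of $J$. It has $r$ new global variables, which spell an index. Its $j$-th table consists of the pairs $(\iota,x)$ that are allowed for $j$. Then $J_L$ fits $k$, and it has a solution with global part $\iota$ if and only if $L(\iota)$ is a good prefix.

Let $(S_L,k)$ be the instance that Theorem 3.4 produces from $J_L$. It is a yes-instance if and only if $L$ is good. By (3.3), its compression has fewer than $t$ bits. This string can be computed from $L$ in time $2^{O(\sigma^k)}$.

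By Lemma 2.1(b) and (3.4), Join can be refuted in time $2^{O(m)+2^{O(h)}}$. Hence W[1] $\subseteq$ para-coNP. □

For selection kernels we can say exactly what an improvement would mean. The equivalence also shows that any lower bound like Theorem 3.5 entails the intractability of a W[1]-hard problem, so a parameterized assumption is to be expected.

**Theorem 3.6.** *For every fixed $\sigma\ge2$, the following statements are equivalent.*

1. *For some $\varepsilon>0$, Distinct Vectors has a selection kernel with $O(\sigma^{(1-\varepsilon)\sigma^k})$ dimensions.*
2. *Join can be solved in time $2^{O(m)+2^{O(h)}}$.*
3. *For every $\varepsilon>0$, Distinct Vectors has a selection kernel with $O(\sigma^{\varepsilon\sigma^k})$ dimensions.*

*In particular, all three are false unless FPT = W[1].*

*Proof.* (1) ⇒ (2). Define $k$, $I$, $t$, and $S_L$ as in the previous proof. Given a full list $L$, run the selection kernel on $(S_L,k)$, and let $I'$ be the set of labels of the marked dimensions. By (3.3), we have $|I'|<t$.

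If $L$ is good, then the marked dimensions contain a solution. By Theorem 3.4, the prefix $L(\iota)$ is then good for some $\iota\in I'$. Now apply Lemma 2.1(a) and (3.4).

(2) ⇒ (3). We first solve an instance $(S,k)$ in time $2^{O(\sigma^k)}(nd)^{O(1)}$. We may assume $n\le\sigma^k$ and $d\ge1$. Introduce variables for the entries of an $n\times k$ matrix $Y$ and for the characteristic vectors of sets $U_0,\dots,U_k\subseteq\Sigma^k$.

For each column of $Y$, one table requires that column to equal a dimension of $S$. Next, split the rows of $Y$ into $k$ groups of at most $\lceil n/k\rceil$ rows. For the $i$-th group, one table requires that

- the rows in the group are pairwise different and lie outside $U_{i-1}$, and
- $U_i$ consists of $U_{i-1}$ and these rows.

These $2k$ tables have scopes of size at most $4\sigma^k$. They have a solution if and only if $(S,k)$ has one.

Let the assumed algorithm run in time $2^{O(m)+2^{Ch}}$, where $C$ is a positive integer. Replace the tables, $2C$ at a time, by their join. This takes time $2^{O(\sigma^k)}$ and leaves $h=\lceil k/C\rceil$ tables with scopes of size $O(\sigma^k)$. Since $2^{Ch}\le2^{k+C}$, the algorithm solves the resulting instance in time $2^{O(\sigma^k)}$.

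Now fix a rational $\varepsilon>0$. If $d\le\sigma^{\varepsilon\sigma^k}$, mark all dimensions. Otherwise, the running time above is polynomial in the input size. For a no-instance, mark nothing. For a yes-instance, go through the dimensions and delete each one whose deletion keeps the answer positive. At most $k$ dimensions remain, and we mark them.

(3) ⇒ (1) is immediate. □

For $\sigma=2$, the hard instances have $n=2^k$ points. Read their dimensions as ground elements and their points as sets. A solution is then precisely a shattered set of size $k$. This gives the following consequence.

**Corollary 3.7.** *Let $0<\varepsilon<1$. Unless W[1] $\subseteq$ para-coNP, neither Test Cover on $n$ items nor VC-Dimension for a family of $n$ sets has a compression to $O((2-\varepsilon)^n)$ bits.*

## 4 Bounded Pairwise Hamming Distance

We turn to datasets in which any two points differ in at most $f$ dimensions, for a constant $f\ge3$. Such instances are instances of $f$-Hitting Set, whose optimal kernel degree is $f$ [DvM14]. Here the structure of Distinct Vectors does help. Let

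$$g:=\lfloor f/2\rfloor\qquad\text{and}\qquad e:=2\lceil f/2\rceil-2 .$$

By renaming symbols within each dimension, we may assume that $S$ contains the zero vector. Let $W_x$ be the set of dimensions in which $x$ is non-zero, and let $D_{xy}$ be the set of dimensions in which $x$ and $y$ differ.

A dataset with $n$ points has at most $fn$ non-constant dimensions and at most $n$ symbols in each. Listing its non-zero entries takes $O(n\log n)$ bits. It therefore suffices to bound the number of points.

### 4.1 Problem Kernels

**Lemma 4.1.** *One can find in polynomial time a set $C$ of at most $f^2$ dimensions such that $|W_x\setminus C|\le g$ for all $x\in S$.*

*Proof.* For each value of $|W_x|$ that occurs, choose one point $u$ with that value. Let $C$ be the union of the sets $W_u$. If $|W_x|=|W_u|$, then $2|W_x\setminus W_u|\le|D_{xu}|\le f$. □

**Lemma 4.2.** *One can find in polynomial time one of the following:*

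*(a) a set $C'$ of at most $2f^2$ dimensions such that $|D_{xy}\setminus C'|\le e$ for all $x,y\in S$;*

*(b) a vector $z$ such that $|D_{xz}|\le g$ for all $x\in S$. This outcome occurs only for even $f$.*

*Proof.* Take $C$ from Lemma 4.1. If $f$ is odd, then $e=2g$, and $C'=C$ works.

Let $f=2g$. Greedily choose a maximal collection of points $u$ whose sets $W_u\setminus C$ have size exactly $g$ and are pairwise disjoint. If the collection has at most $g$ points, add their sets to $C$ to obtain $C'$. By maximality, $|W_x\setminus C'|\le g-1$ for every $x$, which gives (a).

Otherwise, there are $g+1$ such points. Any two of them differ in $f$ dimensions outside $C$, so they agree on $C$. Let $z$ agree with them on $C$ and be zero elsewhere. For each $x\in S$, the set $W_x\setminus C$ is disjoint from $W_u\setminus C$ for one of these points $u$. Then $f\ge|D_{xu}|=|D_{xz}|+g$, which gives (b). □

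We use a standard consequence of the sunflower lemma (see [FG06]). For constant $r$, every family of sets of size at most $r$ has a *representative* subfamily of $O(k^r)$ sets, computable in polynomial time. This means that any set of at most $k$ elements that misses a member of the family also misses a member of the subfamily. One obtains it by repeatedly deleting one set from a sunflower of $k+2$ sets of equal size.

**Theorem 4.3.** *Distinct Vectors with pairwise Hamming distance at most $f$ has a problem kernel with $O(k^g)$ points for every fixed alphabet, and one with $O(k^e)$ points for unbounded alphabets.*

*Proof.* Let $K$ be a solution. By Lemma 4.1, each point is determined by its entries in $K\cap C$ and by at most $g$ non-zero entries in $K\setminus C$. So $n\le\sigma^{f^2}(\sigma k+1)^g$, and we may reject all larger instances. This proves the first claim.

For the second claim, we keep $O(k^e)$ points with the following property: whenever a set $K$ of at most $k$ dimensions fails to distinguish two points of $S$, it also fails on two kept points. Apply Lemma 4.2.

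In case (a), consider for each $B\subseteq C'$ the family $\{D_{xy}\setminus C' : D_{xy}\cap C'=B\}$. Compute a representative subfamily, and keep one corresponding pair of points for each of its members. If $K$ misses $D_{xy}$, then it misses $B=D_{xy}\cap C'$ and some member of the subfamily for $B$. So it fails on a kept pair.

In case (b), we have $f=2g\ge4$, and hence $g\le e=2g-2$. Treat the pairs with $|D_{xy}|\le e$ as in case (a), using $C'=\emptyset$. In addition, keep a set $S_1$ of $O(k^g)$ points whose sets $D_{xz}$ are representative for $\{D_{xz}:x\in S\}$. Keep a second such set $S_2$ for the points of $S\setminus S_1$.

Suppose that $K$ fails on a pair with $|D_{xy}|>2g-2$. In no dimension do $x$ and $y$ agree with each other and differ from $z$, since this would imply $|D_{xy}|\le2g-2$. Hence both agree with $z$ on $K$. If both lie in $S_1$, we are done. Otherwise, some point of $S_1$ and some point of $S_2$ agree with $z$ on $K$, and $K$ fails on these two. □

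### 4.2 Matching Lower Bounds

**Theorem 4.4.** *Let $\varepsilon>0$. Unless NP = coNP, Distinct Vectors with pairwise Hamming distance at most $f$ has*

1. *no compression to $O(k^{g-\varepsilon})$ bits for $f\ge4$, even on a binary alphabet, and*
2. *no compression to $O(k^{e-\varepsilon})$ bits for $f\ge3$ on unbounded alphabets.*

*Proof.* Let $r:=g$ for the first claim and $r:=e$ for the second. In both cases $r\ge2$. Let $J$ be a Join instance without empty tables, and let $L$ be a list with index set $[N]^r$. We choose $N$ at the end.

For $j\in[h]$ and $q\in[r]$, define the *group*

$$U_{jq}:=\{(j,q,\beta,x):\beta\in[N],\ x\in R_j\},$$

and let $U$ be the union of all groups. Two elements $(j,q,\beta,x)$ and $(j',q',\beta',x')$ *conflict* if $q=q'$ and $\beta\ne\beta'$, or if $x$ and $x'$ disagree on a common variable. For each $j$ and each pair $(\iota,x)\in[N]^r\times R_j$ that is not allowed for $j$, we call the set $\{(j,q,\iota_q,x):q\in[r]\}$ *forbidden*.

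A set $Z\subseteq U$ is *valid* if $|Z|\ge rh$ and $Z$ contains neither a conflicting pair nor a forbidden set. Any two elements of a group conflict, so a valid set has exactly one element in each group. The conflict-free sets of this shape are exactly the sets $\{(j,q,\iota_q,x_j):j\in[h],q\in[r]\}$, where $\iota$ is an index and $(x_1,\dots,x_h)$ solves $J$. Hence a valid set exists if and only if $L$ is good.

We express the existence of a valid set as a Distinct Vectors instance with $k:=d-rh$.

*Binary alphabet.* The dimensions are the elements of $U$, one dimension $*$, and a *guard* $\gamma$ for each pair of an element $u\in U$ and a group. Let $V_\gamma$ consist of $u$ and of the elements of that group that conflict with $u$. The points are the characteristic vectors of

- $\emptyset$ and $\{*\}$,
- $\{*,\gamma\}$ and $\{\gamma,v\}$, for each guard $\gamma$ and each $v\in V_\gamma$, and
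- the forbidden sets.

Each of these sets has at most $g$ elements, so all distances are at most $f$.

A solution $K$ must contain $*$ and all guards, so $Z:=U\setminus K$ has at least $rh$ elements. A conflicting pair $u,v\in Z$ would lie in some $V_\gamma$, and then $K$ would fail on $\{\gamma,u\}$ and $\{\gamma,v\}$. A forbidden subset of $Z$ would not be distinguished from $\emptyset$. So $Z$ is valid.

Conversely, let $Z$ be valid, and let $K$ consist of all other dimensions. We only need to consider pairs of points that agree on $*$ and on all guards. Each $V_\gamma$ contains at most one element of $Z$, so the points $\{\gamma,v\}$ remain distinct. A forbidden set for table $j$ retains an element with first component $j$. This element distinguishes it from $\emptyset$ and from the forbidden sets of other tables. Two forbidden sets for the same table have different elements in some group, and at most one of these two elements lies in $Z$. Thus $K$ is a solution.

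*Unbounded alphabet.* We number the constraints as in [Fro12, Theorem 4.1], but we use a single dimension $*$ for the numbers. The other dimensions are the elements of $U$.

Let $A_1,\dots,A_s$ be the conflicting pairs and the forbidden sets. Split each $A_i$ into two parts of size at most $e/2$. For each part, create a point that has entry $i$ in $*$ and equals the characteristic vector of the part on $U$. Add two points that are zero on $U$ and have entries $s+1$ and $s+2$ in $*$. All distances are at most $e+1\le f$.

A set $K$ distinguishes all points if and only if it contains $*$ and meets every $A_i$. So the solutions are exactly the complements of the valid sets.

In both constructions, $k=O(N|J|^2)$. A compression to $O(k^{r-\varepsilon})$ bits therefore outputs fewer than $N^r$ bits if $N$ is a sufficiently large polynomial in $|J|$. By Lemma 2.1(b), Join can then be refuted in polynomial time. As Join is NP-hard, NP = coNP. □

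## 5 Conclusion

We determined the optimal exponents for both problem kernels of Distinct Vectors from [Fro12]. For every fixed alphabet, removing duplicate dimensions is optimal up to a factor $1+o(1)$ in the exponent. This holds against all deterministic compressions unless W[1] $\subseteq$ para-coNP, and against all selection kernels unless FPT = W[1]. For bounded Hamming distance, the kernel inherited from Hitting Set can be improved. Its degree drops by half for fixed alphabets, but only by one or two for unbounded ones.

**Future Work.** Our hard instances use every word of $\Sigma^k$, and Lemma 3.1 depends on this. We do not know whether the lower bound survives if the kernel may lose an additive constant, or a factor close to one, in the solution size. It is also open how much can be saved in the lower-order term of the exponent, and whether Theorem 3.5 extends to randomized compressions. Finally, many other exponential kernels arise from removing twins. The example of Hitting Set shows that some of them are far from optimal, and it would be interesting to know which ones behave like Distinct Vectors.
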